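# Which divergences does MEM generate when the pixels are correlated?

Claude

*Autonomous unpublished manuscript*

**Abstract**

With i.i.d. amplitudes, Maximum Entropy on the Mean (MEM) solves moment problems by minimizing a divergence whose integrand is a Cramér transform. We determine which other integrands (strictly convex, differentiable, with an interior zero) arise when the amplitudes may be dependent. Suppose that the amplitudes are identically distributed and integrable, with arbitrary dependence, and that convergence is required for all discrete moment problems, however the pixels are placed and numbered. Then exactly one new family appears: the $L_p$ norms, $1<p<\infty$, and their asymmetric versions. Exchangeable amplitudes suffice to obtain it. This classification excludes the $\alpha$-divergences with $\alpha>1$ on non-negative measures. They are nevertheless obtained from non-negative exchangeable amplitudes when only probability densities are to be reconstructed. If the pixels are numbered along a scan, every integrand is obtained from a stationary hidden Markov model, for discrete problems and, when the integrand is superlinear, for general ones. The proofs use convex analysis and a cavity argument.

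**Keywords**

Maximum entropy on the mean, correlated pixels, exchangeability, Cramér transform, $L_p$ norms, $\alpha$-divergences.

## I. Introduction

Suppose that a signed measure $G$ on a compact set $V$ is to be recovered from finitely many measurements

$$\int_V\varphi\,dG=c,\qquad \varphi=(\varphi_1,\dots,\varphi_k).\tag{I.1}$$

A common choice among the solutions of (I.1) is the minimizer of a $\gamma$-divergence $D_\gamma(G,P_V)$ from a reference probability measure (p.m.) $P_V$. Here $\gamma$ is convex, and $D_\gamma(gP_V,P_V)=\int\gamma(g)\,dP_V$.

Maximum entropy on the mean [8], [9] gives the choice of $\gamma$ a probabilistic meaning. Random amplitudes $Y_i$ are attached to $n$ pixels $t_{n,i}\in V$, forming the random measure

$$\nu_n=\frac1n\sum_{i=1}^nY_i\,\delta_{t_{n,i}}.\tag{I.2}$$

A default law of the amplitudes is then modified, as little as possible in I-divergence, until the expectation of $\nu_n$ satisfies (I.1). If the amplitudes are i.i.d. with distribution $F$ under the default, these expectations approach the minimizers of $D_{\gamma_F}$, where $\gamma_F$ is the Cramér transform of $F$. The same class of integrands underlies the MEM regularizers of [14], the weighted bootstrap of [2], and the simulation method of [3].

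Csiszár, Gamboa and Gassiat [6] extended MEM to correlated pixels. In particular, they determined the limiting criterion for exchangeable amplitudes whose de Finetti parameter ranges over a compact set. They also pointed out a limitation of the i.i.d. theory: apart from the energy, it misses the $\alpha$-divergences with $\alpha>1$. For $\alpha\ge2$ there is a representation by signed weights [2], but it does not enforce non-negativity of the solution, and it leaves out $1<\alpha<2$.

This suggests asking how much correlation can achieve.

**Problem:** For which $\gamma$ is there a default model, with dependent amplitudes allowed, whose MEM estimates converge to the minimizer of $D_\gamma$?

The problem concerns the estimates themselves. It is not enough to ask whether $D_\gamma$ is a large deviations rate function, since any increasing function of $D_\gamma$, at any speed, has the same minimizers. To our knowledge, the problem has not been considered for dependent amplitudes.

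In Section II we solve it for identically distributed amplitudes when the method must work for every numbering of the pixels. Besides the multiples of Cramér transforms, precisely the two-sided powers occur. No mixing, stationarity or exponential moments are assumed.

In Section III we give exchangeable models for the powers and, in density reconstruction, for all $\alpha$-divergences with $\alpha>1$. In Section IV we show that the restriction on $\gamma$ disappears if the default model may exploit the order of the pixels. The proofs are in the Appendices.

It may help to describe in advance why powers are special. Take $k=1$ and let $c$ increase. If the Lagrange multiplier of the MEM problem changes appreciably, we can fix its value and vary the coefficient of a single pixel. This exhibits the conjugate of $\gamma$ as a rescaled limit of logarithmic moment generating functions. Otherwise the multiplier stays at a first order phase transition while $c$ runs through its whole range. The estimates then move along a straight line, and this forces $\gamma$ to be homogeneous.

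## II. Default models for arbitrarily numbered pixels

### A. Definitions

We adopt the assumptions of [6] on the integrand. Thus $\gamma:\mathbb R\to[0,+\infty]$ is closed and convex. It is differentiable and strictly convex in the interior $(a_\gamma,b_\gamma)$ of its domain, and it vanishes at a point $y_0\in(a_\gamma,b_\gamma)$.

Let $\psi$ be the convex conjugate of $\gamma$. The interior $J$ of its domain contains $0$, and $\psi$ is continuously differentiable there. We write $u=\psi'$. The function $\psi$ is *steep*: $|u|\to\infty$ at any finite endpoint of $J$ [13, Theorem 26.3]. It is finite everywhere iff $\gamma$ is superlinear.

For a p.m. $F$ on $\mathbb R$, put $\psi_F(\tau)=\log\int e^{\tau y}dF(y)$, and let $\gamma_F$ be its conjugate. The *$\tau$-tilt* of $F$ is $e^{\tau y-\psi_F(\tau)}F$.

A *problem* is a quadruple $(V,P_V,\varphi,c)$ satisfying the following hypotheses.

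$(H1)$ $V$ is compact metric, $P_V$ charges every nonempty open set, and $\varphi_1,\dots,\varphi_k$ are continuous and linearly independent.

$(H2)$ Some $G=gP_V$ with $a_\gamma<g<b_\gamma$ satisfies (I.1).

The problem is *discrete* if $V$ is finite. We only consider cases where $V$ is finite or $\psi$ is finite everywhere. Then $D_\gamma(G,P_V)=+\infty$ unless $G\ll P_V$, and there is a unique minimizer $G^*$ subject to (I.1); see [1] and [6, Theorem II.4]. Convergence of measures is always weak convergence.

A *pixel array* is a family $(t_{n,i})_{i\le n}$ in $V$ such that $P_n=\frac1n\sum_i\delta_{t_{n,i}}\to P_V$. A *default model* is a sequence $Y_1,Y_2,\dots$ of identically distributed, integrable real random variables. Let $F_n$ be the law of $(Y_1,\dots,Y_n)$, and define

$$Q_n^{MEM}=\arg\min\Big\{D(Q\|F_n):E_Q\!\int\varphi\,d\nu_n=c\Big\},\qquad G_n^{MEM}=E_{Q_n^{MEM}}\,\nu_n,\tag{II.1}$$

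where $D(\cdot\|\cdot)$ is I-divergence. We say that $G_n^{MEM}$ *exists* if the minimum is finite and attained, and the amplitudes are integrable under the minimizer.

A default model *generates* $\gamma$ if, for every discrete problem and every pixel array, $G_n^{MEM}$ exists for large $n$ and converges to $G^*$.

### B. The classification

**Theorem II.1:** The following are equivalent.

1. Some default model generates $\gamma$.
2. Some exchangeable default model generates $\gamma$.
3. At least one of the following holds:

   (a) $\lambda\gamma=\gamma_F$ for some $\lambda>0$ and some p.m. $F$;

   (b) for some $1<p<\infty$ and $0<A_\pm<\infty$,
$$\gamma(y)=\begin{cases}A_+(y-y_0)^p,&y\ge y_0,\\ A_-(y_0-y)^p,&y\le y_0.\end{cases}\tag{II.2}$$

Case (a) is the classical one, generated by i.i.d. amplitudes. Since $\psi_F$ has a finite positive second derivative at $0$, the only integrands satisfying both (a) and (b) are those of least squares, with $p=2$ and $A_+=A_-$.

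The next theorem shows that the other powers cannot arise in the usual way.

**Theorem II.2:** Let a default model generate $\gamma$. Then (a) holds under either of the following additional conditions.

(i) For every $\tau>0$, $\ \sup_n\frac1n\log E\exp\big(\tau\sum_{i\le n}|Y_i|\big)<\infty$.

(ii) The model is exchangeable, and $\nu_n\to G^*$ in $Q_n^{MEM}$-probability for every discrete problem and every pixel array.

Condition (i) covers all bounded amplitudes, and the exchangeable models treated in [6]. By (ii), exchangeable models can generate the new integrands only on the mean, without concentration of $\nu_n$.

**Remarks:**

i) The proof of $1\Rightarrow3$ uses only problems with $k=1$.

ii) In [6] the pixels are initial segments of one sequence, whereas we let them depend on $n$. This makes our convergence results stronger, and it also strengthens the hypothesis of $1\Rightarrow3$.

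iii) Requiring identical distributions excludes the small noise limit, in which a single amplitude has law proportional to $e^{-N\gamma}$ with $N\to\infty$.

iv) The default model may not depend on the positions of the pixels. In particular, the linear transfer of [6, Section III] lies outside our setting.

## III. MEM with exchangeable amplitudes

### A. Powers

**Theorem III.1:** Let $\gamma$ be given by (II.2). There is an exchangeable default model, with all exponential moments finite, such that for every problem, discrete or not, and every pixel array, $G_n^{MEM}$ exists for large $n$ and converges to $G^*$. Moreover,

$$D(Q_n^{MEM}\|F_n)=O(n^{1/p}).\tag{III.1}$$

In the model, a geometric random variable $j$ is drawn first. Given $j$, the amplitudes are i.i.d. Each stays close to $y_0$, except for rare integer jumps $k$ with weights proportional to $e^{-j\gamma(y_0+k/j)}$.

By (III.1), fitting the data costs only $o(n)$. A large deviations analysis at speed $n$ therefore cannot detect the criterion.

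### B. The $\alpha$-divergences

For $\alpha>1$ let

$$\gamma_\alpha(y)=\frac{y^\alpha-\alpha(y-1)-1}{\alpha-1}\quad(y\ge0),\qquad\gamma_\alpha(y)=+\infty\quad(y<0).$$

Its conjugate is $\psi_\alpha(\tau)=(1+\tau/\beta)_+^\beta-1$, where $\beta=\alpha/(\alpha-1)$. Since $\psi_\alpha$ is constant on a half-line, $\gamma_\alpha$ satisfies neither (a) nor (b). By Theorem II.1, no default model generates it.

The situation changes for the reconstruction of probability densities.

**Theorem III.2:** For each $\alpha>1$ there is an exchangeable default model with non-negative amplitudes, and all exponential moments finite, that has the following property. For every problem for $\gamma_\alpha$ with $\varphi_1=1$ and $c_1=1$, and every pixel array, $G_n^{MEM}$ exists for large $n$ and converges to the minimizer of $D_{\gamma_\alpha}$.

Thus MEM can produce densities of the form $\langle v,\varphi\rangle_+^{1/(\alpha-1)}$, which may vanish on part of $V$. The limiting criterion in the proof is a homogeneous version of the $\alpha$-divergence. That homogenization can preserve the minimizers of a power divergence among p.m.'s is familiar; compare [2, Proposition 3].

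## IV. MEM along a scan

Call a pixel array a *scan* if for every $\varepsilon>0$ there is an $M$ with the following property: for every $n$, the set $\{1,\dots,n\}$ splits into at most $M$ intervals, on each of which the pixels form a set of diameter at most $\varepsilon$.

Examples are the regular grid on $[0,1]$ and its image under the Hilbert curve. For finite $V$, any array in which equal pixels are numbered consecutively is a scan.

**Theorem IV.1:** For every $\gamma$ there is a stationary default model, a function of an irreducible, aperiodic, positive recurrent Markov chain with countably many states, that has the following property. For every scan and every discrete problem, $G_n^{MEM}$ exists for large $n$ and converges to $G^*$. If $\gamma$ is superlinear, the same holds for all problems.

The freedom to renumber the pixels is therefore essential in Theorem II.1.

Theorem IV.1 is close in spirit to the realization of prescribed convex functions as topological pressures in [10]. Regenerative constructions are also a known source of unusual large deviations; see [4]. Here the pressure must be prescribed on both sides of $0$, and for tilts that vary along the sequence.

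We have not treated the Bayesian estimates of [6], or constraint sets larger than a point. We also leave open the analogue of Theorem II.1 for probability densities alone.

## Appendices

### A. Tilted distributions

For $x,y\in\mathbb R^n$ put $\langle x,y\rangle_n=\frac1n\sum x_iy_i$ and $\|y\|_n=\frac1n\sum|y_i|$, and let

$$L(x)=\frac1n\log E\exp\sum_{i\le n}x_iY_i .$$

For $f\in C(V)$, write $L_n(f)$ for the value of $L$ at $x_i=f(t_{n,i})$.

Call $x$ *regular* if $E[(1+\sum|Y_i|)\exp\sum x_iY_i]<\infty$. The regular vectors form a convex set containing $0$. For regular $x$, let $Q_x$ be the p.m. proportional to $\exp(\sum x_iy_i)F_n$, let $m(x)$ be its mean vector, and put

$$H(x)=\tfrac1nD(Q_x\|F_n)=\langle x,m(x)\rangle_n-L(x).$$

Since $D(Q\|Q_x)\ge0$, every $Q$ under which $\langle x,Y\rangle_n$ is integrable satisfies

$$\tfrac1nD(Q\|F_n)\ \ge\ H(x)+E_Q\langle x,Y\rangle_n-\langle x,m(x)\rangle_n.\tag{A.1}$$

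Two consequences will be used. First, $\langle x,m(rx)\rangle_n$ and $H(rx)$ are non-decreasing in $r\ge0$ as long as $rx$ is regular. Second, if $x_i=\langle v,\varphi(t_{n,i})\rangle$ and $Q_x$ meets the constraint in (II.1), then $Q_x=Q_n^{MEM}$.

For any problem, the upper semicontinuous concave function

$$\Theta(v)=\langle v,c\rangle-\int\psi(\langle v,\varphi\rangle)\,dP_V\tag{A.2}$$

has compact superlevel sets. Indeed, for $v\ne0$, $f=\langle v,\varphi\rangle$ and $g$ as in $(H2)$,

$$\lim_{s\to\infty}\Theta(sv)/s=\int(fg-b_\gamma f_++a_\gamma f_-)\,dP_V<0 .$$

The first lemma is the standard MEM argument, cf. [9].

**Lemma A.1:** Let $V$ be finite or $\psi$ finite everywhere. Suppose that $L$ is finite on $J^n$ for every $n$, and that $L_n(f)\to\int\psi(f)\,dP_V$ for every continuous $f:V\to J$. Then $G_n^{MEM}$ exists for large $n$ and converges to $G^*$.

*Proof:* The maximizers of $\Theta$ form a compact subset of the open set $O=\{v:\langle v,\varphi\rangle\in J\text{ on }V\}$. For finite $V$ this follows from steepness.

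The concave functions $\langle v,c\rangle-L_n(\langle v,\varphi\rangle)$ converge to $\Theta$ locally uniformly on $O$ [13, Theorem 10.8]. For large $n$ they therefore have maximizers $v_n\in O$, and these approach the set of maximizers of $\Theta$. The gradient vanishes at $v_n$, so the corresponding tilt is $Q_n^{MEM}$.

Let $v_n\to v^*$ along a subsequence, and let $h\in C(V)$. By convergence of gradients [13, Theorem 25.7],

$$\int h\,dG_n^{MEM}=\frac{d}{ds}\Big|_{s=0}L_n(\langle v_n,\varphi\rangle+sh)\ \to\ \int h\,u(\langle v^*,\varphi\rangle)\,dP_V .$$

The measure $u(\langle v^*,\varphi\rangle)P_V$ satisfies (I.1). By Fenchel's inequality it equals $G^*$. ∎

**Lemma A.2:** Suppose there is a constant $C$ with the following property. For every finite $S\subset J$ and every $\omega>0$, there are a p.m. $F$ and $r\in(0,C]$ such that, for each $\tau\in S$, the $r\tau$-tilt of $F$ exists and has mean within $\omega$ of $u(\tau)$. Then (a) holds.

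*Proof:* Let $S_j$ increase to a dense subset of $J$, let $\omega_j\to0$, and take corresponding $F^{(j)}$ and $r_j$. The convex functions $\chi_j(\tau)=\psi_{F^{(j)}}(r_j\tau)/r_j$ vanish at $0$, and their derivatives converge to $u$ on a dense set. Hence $\chi_j\to\psi$ on $J$.

Put $N_j=\lceil1/r_j\rceil$. Along a subsequence, $N_jr_j\to\lambda\in[1,1+C]$. Take the sum of $N_j$ independent variables with law $F^{(j)}$, and multiply it by $r_j/\lambda$. Its logarithmic moment generating function is $N_jr_j\chi_j(\tau/\lambda)$, which tends to $\lambda\psi(\tau/\lambda)$ on $\lambda J$.

By the continuity theorem for moment generating functions [7], there is a p.m. $F$ with $\psi_F(\tau)=\lambda\psi(\tau/\lambda)$ on $\lambda J$. Both sides are closed convex functions and $\psi$ is steep, so they agree on $\mathbb R$. Conjugation gives $\gamma_F=\lambda\gamma$. ∎

### B. Proof of Theorems II.1 and II.2

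In Theorem II.1, $2\Rightarrow1$ is trivial. For $3\Rightarrow2$, case (a) follows by applying Lemma A.1 to $\lambda\gamma$ and i.i.d. amplitudes. Case (b) follows from Theorem III.1, proved in Appendix C.

For the rest of this Appendix, let a default model generate $\gamma$. Consider $V=\{-1,1\}$ with uniform $P_V$, $\varphi(t)=t$, $c=0$, and equally many pixels of each kind for even $n$. Then $Q_n^{MEM}=F_n$ for even $n$, while $G^*=y_0P_V$. Hence $EY_1=y_0$.

#### B.1. Fields and their multipliers

Let $J_0=\{\tau\in J:a_\gamma<u(\tau)<b_\gamma\}$. This is an open interval containing $0$. On it $\gamma'(u(\tau))=\tau$, so $u$ is strictly increasing there.

A *field* $\xi$ is a sequence of vectors $\xi^n\in T^n$, defined for infinitely many $n$, such that:

- $T\subset J$ is finite and contains a nonzero point of $J_0$;
- each $\tau\in T$ occurs in $\xi^n$ with a positive limiting frequency $\rho(\tau)$.

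We drop the superscript $n$, and take limits along the $n$ for which the field is defined. The indices $i$ with $\xi_i=\tau$ form the *class* of $\tau$. Functions act on vectors coordinatewise.

The $v>0$ for which $v\xi$ is a field form an open interval $I_\xi=(0,\bar v)$ containing $1$. On $I_\xi$, the function

$$c_\xi(v)=\sum_{\tau\in T}\rho(\tau)\,\tau\,u(v\tau)$$

is continuous and strictly increasing.

We shall use the following *halving principle*. Split a class into two halves according to the size of some numbers $g_i$. If the averages of $g_i$ over both halves tend to $a$, then $\frac1n\sum|g_i-a|\to0$, the sum being over the class. Indeed, a median lies between the two averages, and the sum of the distances to that median is $o(n)$.

**Lemma B.1:** For every field $\xi$ there are, for large $n$, numbers $s_n(\xi)>0$ such that $s_n(\xi)\xi$ is regular and

$$\|m(s_n(\xi)\xi)-u(\xi)\|_n\to0 .$$

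*Proof:* Take $V=T$, $P_V=\rho$, $\varphi(\tau)=\tau$, $c=c_\xi(1)$ and $t_{n,i}=\xi_i$, filling in the missing $n$ in any admissible way. Hypothesis $(H2)$ holds: any boundary values $u(\tau)$ can be moved inwards, with compensation at the nonzero point of $J_0$. By Fenchel's inequality, $G^*$ has density $u$.

Hypothesis $(H2)$ also holds for values slightly above and below $c$, so the MEM estimates exist for these values too. Thus, for large $n$, the statistic $Z=\langle\xi,Y\rangle_n$ has positive $F_n$-probability on both sides of $c$.

By [5, Theorem 3.1], the density of $Q_n^{MEM}$ is proportional to $e^{nsZ}$ for some $s$, except on a set where it vanishes. That set is null for every feasible $Q$ with $D(Q\|F_n)<\infty$. Since $Z$ takes values on both sides of $c$, any set of positive $F_n$-measure is charged by a feasible $Q$ with bounded density. Hence $Q_n^{MEM}=Q_{s\xi}$. Moreover $s>0$ for large $n$, because $c>y_0\sum\rho(\tau)\tau=\lim EZ$.

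Now halve each class according to the size of $m_i(s\xi)$, and record the half as a second coordinate of the pixel. This gives a problem on $T\times\{0,1\}$ with the same $Q_n^{MEM}$, and its minimizer again has density $u(\tau)$. So the averages over both halves tend to $u(\tau)$, and the halving principle applies. ∎

Lemma B.1 remains true if $y_0$ is subtracted from the amplitudes and from $u$. We therefore assume from now on that $y_0=EY_1=0$. Then $L\ge0$ and $c_\xi(0+)=0$. Also $E|Y_1|>0$, since otherwise Lemma B.1 would fail.

Put

$$H_n[\xi]=H(s_n(\xi)\xi),\qquad\sigma_n^\xi(v)=v\,s_n(v\xi).$$

Thus $m(\sigma^\xi_n(v)\xi)$ is close to $u(v\xi)$. For $v<v'$, monotonicity along rays gives $\sigma_n^\xi(v)<\sigma_n^\xi(v')$ for large $n$.

For two fields defined on the same $n$, (A.1) and Lemma B.1 give the comparison

$$H_n[\zeta]-H_n[\xi]\ \ge\ s_n(\xi)\big(\langle\xi,u(\zeta)-u(\xi)\rangle_n+o(1)\big).\tag{B.1}$$

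The next proof adapts Minty's device for monotone operators [12].

**Lemma B.2:** Let $\xi$ be a field, and let $Q_n$ be p.m.'s with mean vectors $g=g^n$ such that $\langle\xi,g\rangle_n\to c_\xi(1)$. Suppose that for each $v>1$ in $I_\xi$ we have $\frac1nD(Q_n\|F_n)\le H_n[v\xi]$ for large $n$. Then $\|g-u(\xi)\|_n\to0$.

*Proof:* Let $w$ be plus or minus the indicator of one half of a class, the halving being by the size of $g_i$. By the halving principle, it suffices to show that $\limsup\langle w,g-u(\xi)\rangle_n\le0$.

The function

$$\Phi(v,t)=\lim_n\langle\xi,u(v(\xi+tw))-u(\xi)\rangle_n$$

is continuous near $(1,0)$, and $\Phi(v,0)$ changes sign strictly at $v=1$. So for small $t>0$ there is $v_t$ with $\Phi(v_t,t)=t^2$, and $v_t\to1$ as $t\to0$.

Let $\zeta=v_t(\xi+tw)$, which is a field for small $t$. For $v>1$ close to $1$ we have $\lim\langle\xi,u(\zeta)-u(v\xi)\rangle_n>0$. By (B.1), for large $n$,

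$$H_n[\zeta]\ge H_n[v\xi]\ge\tfrac1nD(Q_n\|F_n).$$

Applying (A.1) at $x=s_n(\zeta)\zeta$ gives $\limsup\langle\zeta,g-u(\zeta)\rangle_n\le0$. Since $\langle\xi,g-u(\xi)\rangle_n\to0$, it follows that

$$t\limsup\langle w,g-u(\xi)\rangle_n\le\lim\langle\xi+tw,u(\zeta)-u(\xi)\rangle_n=t^2+t\lim\langle w,u(\zeta)-u(\xi)\rangle_n .$$

Divide by $t$ and let $t\to0$. ∎

In particular, let $r_n\ge0$, let $r_n\xi$ be regular, and let $v\in I_\xi$. Monotonicity along rays and Lemma B.2, applied to $v\xi$, give

$$\langle\xi,m(r_n\xi)\rangle_n\to c_\xi(v)\quad\Longrightarrow\quad\|m(r_n\xi)-u(v\xi)\|_n\to0.\tag{B.2}$$

**Lemma B.3:** Let $\xi$ be a field with values in a finite set $S$. Let $v<v'$ belong to $I_\xi$, with $v'S\subset J$, and let $0<\eta<1$. There is $\delta>0$ such that every $S$-valued field $\zeta$ differing from $\xi$ in at most $\delta n$ coordinates satisfies, for large $n$,

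$$\sigma_n^\zeta(v')\ge(1-\eta)\sigma_n^\xi(v),\qquad\sigma_n^\xi(v')\ge(1-\eta)\sigma_n^\zeta(v).$$

*Proof:* For small $\delta$, the field $\zeta$ takes every value of $\xi$, so $v'\in I_\zeta$. Choose $v<b<b'<v'$ with

$$c_\xi(b')-c_\xi(b)>(1-\eta)\big(c_\xi(v')-c_\xi(v)\big).$$

Replacing either occurrence of $\xi$ by $\zeta$ changes $\langle\xi,u(a\xi)\rangle_n$ by $O(\delta)$, uniformly in $a\in[v,v']$. So for small $\delta$ and large $n$, (B.1) gives $H_n[v'\zeta]\ge H_n[b'\xi]$ and $H_n[b\xi]\ge H_n[v\zeta]$. Using (B.1) twice more,

$$\begin{aligned}\sigma_n^\zeta(v')\big(c_\zeta(v')-c_\zeta(v)+o(1)\big)&\ge H_n[v'\zeta]-H_n[v\zeta]\\&\ge H_n[b'\xi]-H_n[b\xi]\\&\ge\sigma_n^\xi(b)\big(c_\xi(b')-c_\xi(b)+o(1)\big).\end{aligned}$$

Since $\sigma_n^\xi(b)\ge\sigma_n^\xi(v)$ and $|c_\zeta-c_\xi|=O(\delta)$ on $[v,v']$, the first assertion follows. Interchanging $\xi$ and $\zeta$ gives the second. ∎

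Fix $\tau_0>0$ with $\pm\tau_0\in J_0$.

**Lemma B.4:** There is $r<\infty$ with the following property. For every finite $T\subset J$ containing $\pm\tau_0$, there are a field $\xi$ with value set $T$ and a $v_1\in I_\xi$ such that $\sigma_n^\xi(v_1)<r$ for large $n$.

*Proof:* Fix the first $\lfloor n/2\rfloor$ coordinates of $x$ so that they take all values in $T$ with equal limiting frequencies. Let the remaining coordinates range over $\{\pm\tau_0\}$. One of these at most $2^n$ vectors matches the signs of the $Y_i$ on the free coordinates. Since $EY_i=0$, Jensen's inequality gives

$$\sum_xE\exp\Big(r\sum_ix_iY_i\Big)\ge\exp\big(r\tau_0\,nE|Y_1|/2\big).$$

Hence some $x$ has $L(rx)\ge r\tau_0E|Y_1|/2-\log2$. Choose $r$ so that the right side equals $1$. Along a subsequence, these vectors form a field $\xi$.

Take $v_1$ with $rc_\xi(v_1)<1$. If $\sigma_n^\xi(v_1)\ge r$, then $r\xi$ is regular and

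$$1\le L(r\xi)\le r\langle\xi,m(r\xi)\rangle_n\le rc_\xi(v_1)+o(1).$$

This is impossible for large $n$. ∎

#### B.2. The two alternatives

Call a field *flat* if $\sigma_n^\xi(v')/\sigma_n^\xi(v)\to1$ for all $v,v'\in I_\xi$.

**Lemma B.5:** If $\xi$ is flat and $0<v<1$, there is $\theta$ such that $u(v\tau)=\theta u(\tau)$ for all values $\tau$ of $\xi$.

*Proof:* Write $\sigma_n=\sigma_n^\xi$. Put $\theta=c_\xi(v)/c_\xi(1)\in(0,1)$ and

$$Q_n=\theta\,Q_{\sigma_n(1)\xi}+(1-\theta)F_n.$$

Its mean vector $g$ satisfies $\|g-\theta u(\xi)\|_n\to0$, so $\langle\xi,g\rangle_n\to c_\xi(v)$. By convexity of I-divergence, and since $L\ge0$,

$$\tfrac1nD(Q_n\|F_n)\le\theta H_n[\xi]\le\sigma_n(1)\big(c_\xi(v)+o(1)\big).$$

Given $v'>v$ in $I_\xi$, choose $\varepsilon>0$ with $c_\xi(v')-c_\xi(\varepsilon)>c_\xi(v)$. By (B.1) and flatness,

$$H_n[v'\xi]\ge\sigma_n(\varepsilon)\big(c_\xi(v')-c_\xi(\varepsilon)+o(1)\big)=\sigma_n(1)\big(c_\xi(v')-c_\xi(\varepsilon)+o(1)\big).$$

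So Lemma B.2 applies to the field $v\xi$, and gives $\|g-u(v\xi)\|_n\to0$. ∎

The next proof isolates one pixel, as in the cavity method of statistical mechanics [11].

**Lemma B.6:** If $\xi$ is not flat and $\sigma_n^\xi(v_1)$ is bounded for some $v_1\in I_\xi$, then (a) holds.

*Proof:* We first choose a multiplier. Along a subsequence, $\sigma_n^\xi(v)/\sigma_n^\xi(v_1)$ converges on a countable dense subset of $I_\xi$ to a non-decreasing, non-constant function with values in $[0,\infty]$. Choose a number $\ell$ that lies strictly between two values of this function and is not itself a value. The function crosses the level $\ell$ at a unique $v_0\in I_\xi$.

Replace $\xi$ by $v_0\xi$, after putting $r_n=\ell\sigma_n^\xi(v_1)/v_0$. Then $r_n$ is bounded, and for the new field

$$\limsup\frac{\sigma_n^\xi(v)}{r_n}<1<\liminf\frac{\sigma_n^\xi(v')}{r_n}\qquad\text{whenever }v<1<v'\text{ in }I_\xi.\tag{B.3}$$

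We verify the hypothesis of Lemma A.2. Let $S$ and $\omega$ be given, and enlarge $S$ to contain $0$ and the values of $\xi$. Choose $\varepsilon\in(0,1)$ so that $1+\varepsilon\in I_\xi$, $(1+\varepsilon)S\subset J$, and

$$|u(v\tau)-u(\tau)|\le\omega/2\qquad(\tau\in S,\ |v-1|\le\varepsilon).$$

Apply Lemma B.3 to the pairs $(1-\varepsilon,1-\varepsilon/2)$ and $(1+\varepsilon/2,1+\varepsilon)$. Together with (B.3), this yields $\delta>0$ such that

$$\sigma_n^\zeta(1-\varepsilon)<r_n<\sigma_n^\zeta(1+\varepsilon)\quad\text{for large }n,\tag{B.4}$$

for every $S$-valued field $\zeta$ that differs from $\xi$ in at most $\delta n$ coordinates. We take $\delta$ smaller than all the frequencies of $\xi$.

Let $A_n$ consist of $\lfloor\delta n\rfloor$ indices from one class of $\xi$. Consider the vectors $\zeta\in S^n$ that agree with $\xi$ outside $A_n$. Call such a vector *typical* if each value in $S$ has frequency within $n^{-1/4}$ of $1/|S|$ on $A_n$. The proportion of typical vectors tends to $1$.

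Any sequence of typical vectors is a field satisfying (B.4). Hence $r_n\zeta$ is regular for large $n$, and every limit point of $\langle\zeta,m(r_n\zeta)\rangle_n$ equals $c_\zeta(v)$ for some $v$ with $|v-1|\le\varepsilon$. By (B.2), the proportion of $i\in A_n$ with

$$|m_i(r_n\zeta)-u(\zeta_i)|>\omega\tag{B.5}$$

tends to $0$. This is uniform over typical $\zeta$, since we may select the worst one for each $n$.

Call a pair $(\zeta,i)$, $i\in A_n$, *bad* if $r_n\zeta$ is not regular or (B.5) holds. For large $n$, the proportion of bad pairs is less than $1/|S|$. The pairs fall into groups of size $|S|$, in each of which $i$ and the coordinates $\zeta_j$, $j\ne i$, are fixed. Some group $\{(\zeta^\tau,i):\tau\in S\}$, with $\zeta^\tau_i=\tau$, therefore contains no bad pair.

Let $F$ be the law of $Y_i$ under $Q_{r_n\zeta^0}$. The law of $Y_i$ under $Q_{r_n\zeta^\tau}$ is exactly the $r_n\tau$-tilt of $F$. Its mean is within $\omega$ of $u(\tau)$ for every $\tau\in S$. Lemma A.2 now gives (a). ∎

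*Proof of $1\Rightarrow3$ in Theorem II.1:* Suppose that (a) fails. By Lemma B.6, all the fields supplied by Lemma B.4 are flat. Since $T$ is arbitrary, Lemma B.5 gives

$$u(v\tau)=\theta(v)u(\tau)\qquad(\tau\in J,\ 0<v<1),$$

where $\theta(v)=u(v\tau_0)/u(\tau_0)$. This function is continuous, strictly increasing and multiplicative, so $\theta(v)=v^{q-1}$ for some $q>1$.

On each side of $0$, $u$ is therefore a nonzero multiple of $|\tau|^{q-1}$. Steepness forces $J=\mathbb R$. Conjugation gives (II.2) with $1/p+1/q=1$. ∎

*Proof of Theorem II.2:* Suppose again that (a) fails. Then $\gamma$ is a power and the fields of Lemma B.4 are flat. For each of them, $I_\xi=(0,\infty)$, and for every fixed $v$ we have $\sigma_n^\xi(v)\le2r$ for large $n$.

Under (i), fix one such field. By (A.1), or by convexity of $L$, and since $L\ge0$,

$$L((2r+1)\xi)\ge\langle\xi,m(\sigma_n^\xi(v)\xi)\rangle_n\to c_\xi(v).$$

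The left side is bounded in $n$, whereas $c_\xi(v)\to\infty$ as $v\to\infty$. This is a contradiction.

Under (ii), take the field for a given $T$, and put $r_n=s_n(\xi)\le2r$. In each class mark $N=\lfloor\delta n\rfloor$ pixels, with $\delta$ small, and treat them as a separate point of $V$. This does not change $Q_n^{MEM}=Q_{r_n\xi}$. By (ii), the average amplitude over the marked pixels of class $\tau$ tends to $u(\tau)$ in probability.

By de Finetti's theorem, $Q_{r_n\xi}$ is a mixture of product measures, each having as factors the $r_n\xi_i$-tilts of a single p.m. We can therefore select p.m.'s $F^{(n)}$ such that

$$R_{n,\tau}\to\delta_{u(\tau)}\qquad(\tau\in T),$$

where $R_{n,\tau}$ is the law of the average of $N$ independent variables distributed as the $r_n\tau$-tilt of $F^{(n)}$.

For $\tau<\tau'$, the density $dR_{n,\tau}/dR_{n,\tau'}$ is proportional to $e^{-\vartheta_nz}$, with $\vartheta_n=Nr_n(\tau'-\tau)$. The two limits are distinct point masses, so $\vartheta_n\to\infty$. Let $b=u(\tau')+1$. Since $R_{n,\tau'}(z\le b)\ge1/2$ for large $n$, the density is at most $2e^{-\vartheta_n(z-b)}$. Hence

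$$\int_{z>b+1}|z|\,dR_{n,\tau}\to0.$$

A smaller element of $T$ controls the lower tail in the same way. So for each non-extreme $\tau\in T$, the mean of $R_{n,\tau}$ tends to $u(\tau)$. This is also the mean of the $r_n\tau$-tilt of $F^{(n)}$. Since $T$ is arbitrary, Lemma A.2 gives (a), a contradiction. ∎

### C. Proof of Theorems III.1 and III.2

**Lemma C.1:** Let $y_0=0$ and let $\psi$ be finite everywhere. For integers $j,M\ge1$ and $0<\varepsilon\le1$, put $\eta=\varepsilon/(12M^3)$. There is a p.m. $F$ of mean $0$, supported by the integers $k$ with $|k|\le M$ and $\gamma(k/j)<\infty$, together with one point of $[-\frac14,\frac14]$, such that

$$\psi_F(\tau)\le j\psi(\tau)+\varepsilon\min(\tau^2,|\tau|)\quad\text{for all }\tau,\tag{C.1}$$

$$\psi_F(\tau)\ge j\psi(\tau)-|\tau|+\log\eta\quad\text{if }j|u(\tau)|\le M.\tag{C.2}$$

*Proof:* Give each integer $k$ with $|k|\le M$ the mass $w_k=\eta e^{-j\gamma(k/j)}$. These masses total at most $\varepsilon/4$. Put the remaining mass at the point $z$ that makes the mean zero. Since $\sum|k|w_k\le\varepsilon/6$, we have $|z|\le\varepsilon/4$.

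By Fenchel's inequality and $\psi\ge0$,

$$w_k\max(1,e^{\tau k})\le\eta e^{j\psi(\tau)}.$$

For $|\tau|\le1$, the inequality $e^x\le1+x+\frac{x^2}2\max(1,e^x)$ gives

$$\int e^{\tau y}dF\le1+\frac{\tau^2}2\Big(z^2e^{1/4}+\frac\varepsilon6e^{j\psi(\tau)}\Big)\le e^{j\psi(\tau)}(1+\varepsilon\tau^2).$$

For $|\tau|\ge1$,

$$\int e^{\tau y}dF\le e^{\varepsilon|\tau|/4}+\frac\varepsilon4e^{j\psi(\tau)}\le e^{j\psi(\tau)+\varepsilon|\tau|}.$$

This proves (C.1). For (C.2), keep only the atom $k$ obtained by rounding $ju(\tau)$ towards $0$. It satisfies $\gamma(k/j)\le\gamma(u(\tau))$ and $\tau k\ge\tau ju(\tau)-|\tau|$. ∎

**Lemma C.2:** Let $\psi$ be finite everywhere, and let the amplitudes have all exponential moments. Fix a problem and a pixel array. Let $a_n>0$ and $\kappa\ge0$, and put

$$\Lambda_n(f)=\frac{L_n(a_nf)}{a_n},\qquad B=\Big\{f\in C(V):\int\psi(f)\,dP_V<\kappa\Big\},\qquad N(G)=\sup_{f\in B}\int f\,dG .$$

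Suppose that $B\neq\emptyset$ and that:

1. $\liminf_n\inf_f\Lambda_n(f)\ge0$;
2. $\limsup_n\Lambda_n(f)\le0$ for $f\in B$;
3. $\Lambda_n(f_n)\to\infty$ whenever $f_n\to f$ uniformly and $\int\psi(f)\,dP_V>\kappa$.

Then, even if $c$ is replaced in (II.1) by $c_n\to c$, the estimate $G_n^{MEM}$ exists for large $n$, and for every $f\in B$,

$$\limsup\int f\,dG_n^{MEM}\le\limsup\frac{D(Q_n^{MEM}\|F_n)}{na_n}\le N(G^*)<\infty.\tag{C.3}$$

*Proof:* Fenchel's inequality gives $N(G^*)\le D_\gamma(G^*,P_V)+\kappa$. By convexity, $\bar B=\{f:\int\psi(f)\,dP_V\le\kappa\}$. Choose $R$ so that the function (A.2) satisfies $\Theta(v)<-\kappa$ for $|v|\ge R$. Let

$$\Theta_n(v)=\langle v,c_n\rangle-\Lambda_n(\langle v,\varphi\rangle).$$

This function is smooth and concave, and $\Theta_n(0)=0$.

Suppose that $v_n\to v$ and $\Theta_n(v_n)\ge0$ along a subsequence. Condition 1 gives $0\le\limsup\Theta_n(v_n)\le\langle v,c\rangle$, and condition 3 gives $\langle v,\varphi\rangle\in\bar B$. It follows that $\Theta(v)\ge-\kappa$, so $|v|<R$. It also follows that $\langle v,c\rangle=\int\langle v,\varphi\rangle\,dG^*\le N(G^*)$.

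Therefore, for large $n$, $\Theta_n$ is negative on the sphere $|v|=R$ and attains its maximum inside it. Moreover $\limsup\max\Theta_n\le N(G^*)$. The tilt belonging to a maximizer meets the constraint, so it is $Q_n^{MEM}$, and $D(Q_n^{MEM}\|F_n)=na_n\max\Theta_n$.

Finally, (A.1) gives $\int f\,dG_n^{MEM}\le\Lambda_n(f)+\max\Theta_n$. Condition 2 completes the proof. ∎

*Proof of Theorem III.1:* Subtracting $y_0$ from the amplitudes replaces $c$ by the convergent sequence $c-y_0\int\varphi\,dP_n$. So we may assume $y_0=0$. Then $\psi$ is positively homogeneous of degree $q=p/(p-1)$.

For $j\ge1$, take $F^{(j)}$ from Lemma C.1 with $\varepsilon=1$ and $M_j=\lceil j/\log(j+1)\rceil$. Define

$$F_n=(e-1)\sum_{j\ge1}e^{-j}\,(F^{(j)})^{\otimes n}.$$

All exponential moments are finite because $M_j=o(j)$. We check the conditions of Lemma C.2 with $a_n=n^{-1/q}$ and $\kappa=1$. Note that $na_n=n^{1/p}$, and that

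$$\sum_i\psi(a_nf(t_{n,i}))=\int\psi(f)\,dP_n .$$

Condition 1 holds because the amplitudes have mean zero. By (C.1),

$$na_n\Lambda_n(f)\le na_n^2\|f\|_\infty^2+\log\Big((e-1)\sum_j\exp\Big[-j\Big(1-\int\psi(f)\,dP_n\Big)\Big]\Big).$$

For $f\in B$ the last term stays bounded, which gives condition 2.

For condition 3, keep only the term $j=n^2$ of the mixture. Since $|u(a_nf_n)|=O(n^{-1/p})$, the bound (C.2) applies at every pixel for large $n$. Thus

$$na_n\Lambda_n(f_n)\ge n^2\Big(\int\psi(f_n)\,dP_n-1\Big)-O(n\log n).$$

Lemma C.2 now gives existence and (III.1). Since $B$ is a neighborhood of $0$, (C.3) and the uniform boundedness principle show that the $G_n^{MEM}$ have bounded total variation. Each accumulation point $G$ satisfies (I.1) and $N(G)\le N(G^*)$.

The conjugacy formula of [1] (see [6, (II.11)]) and homogeneity give

$$D_\gamma(G,P_V)=\sup_{f\in C(V)}\Big[\int f\,dG-\int\psi(f)\,dP_V\Big]=\sup_{s>0}\big[sN(G)-s^q\big].$$

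This is non-decreasing in $N(G)$. Hence $D_\gamma(G,P_V)\le D_\gamma(G^*,P_V)$, and $G=G^*$. ∎

*Proof of Theorem III.2:* The conjugate of $\gamma_\alpha(1+y)$ is $\psi_\alpha(\tau)-\tau$. It is convex, vanishes at $0$ together with its derivative, and has a positive second derivative there. So it dominates $\varepsilon\min(\tau^2,|\tau|)$ for some $\varepsilon\in(0,1]$.

For $j\ge1$, apply Lemma C.1 to $\gamma_\alpha(1+y)$ with this $\varepsilon$ and $M=j^2$. Translate the resulting p.m. by $j+1$, and call it $F^{(j)}$. It is supported by $[1,j^2+j+1]$. By (C.1) and (C.2),

$$\psi_{F^{(j)}}\le(j+1)\psi_\alpha,\qquad\psi_{F^{(j)}}/j\to\psi_\alpha\ \text{ locally uniformly as }j\to\infty.\tag{C.4}$$

Put $F^{(0)}=\delta_0$ and $F_n=\sum_{j\ge0}\mu_j(F^{(j)})^{\otimes n}$, with $\mu_j$ proportional to $e^{-j^3}$. The amplitudes are non-negative and have all exponential moments.

We use Lemma C.2 with $a_n=1$ and $\kappa=0$. Condition 1 follows from $\Lambda_n\ge\frac1n\log\mu_0$, and condition 2 from the inequality in (C.4). For condition 3, each fixed $j$ gives

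$$\liminf\Lambda_n(f_n)\ge\int\psi_{F^{(j)}}(f)\,dP_V,$$

and the right side tends to infinity with $j$.

The $G_n^{MEM}$ are p.m.'s, and each accumulation point $G$ satisfies (I.1) and $N(G)\le N(G^*)$. Substituting $f=\beta(h-1)$, we have for any p.m. $G$

$$N(G)=\beta\Big(\sup\Big\{\int h\,dG:\ h\in C(V),\ \int h_+^\beta\,dP_V<1\Big\}-1\Big).$$

By $L_\alpha$–$L_\beta$ duality, this equals $\beta(\|g\|_\alpha-1)$ if $G=gP_V$, and $+\infty$ otherwise. Since $D_{\gamma_\alpha}(gP_V,P_V)=(\|g\|_\alpha^\alpha-1)/(\alpha-1)$ for probability densities $g$, we conclude that $G=G^*$. ∎

### D. Proof of Theorem IV.1

We verify the hypotheses of Lemma A.1. Translating the amplitudes by $y_0$ adds $y_0\int f\,dP_n$ to $L_n(f)$, so we may assume $y_0=0$. Then $\psi\ge0$.

#### D.1. The model

A *run* is a rational number $y\in(a_\gamma,b_\gamma)$ repeated $\ell\ge1$ times. A *word* $w$ is a nonempty finite list of runs whose entries $w_1,\dots,w_{|w|}$ sum to zero.

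Give these rationals positive weights $\varrho(y)$ of total mass $1/4$. Let $\pi(w)$ be the product of $\varrho(y)\ell^{-3}$ over the runs of $w$. Words with $j$ runs contribute at most $j2^{-j}$ to $\sum_w\pi(w)|w|$, so this sum is finite. Define a p.m. on words by

$$\mathsf p(w)=Z^{-1}\pi(w)\exp\Big(-\sum_i\gamma(w_i)\Big),$$

where $Z$ is the normalizing constant, and put $\bar\ell=\sum_w\mathsf p(w)|w|<\infty$.

Concatenate independent words with law $\mathsf p$. Start in the stationary regime, in which index $1$ occupies any given position of the word $w$ with probability $\mathsf p(w)/\bar\ell$. Let $(Y_i)$ be the resulting sequence of entries.

The pair (current word, position in it) is an irreducible, positive recurrent Markov chain. It is aperiodic because a single zero is a word.

#### D.2. Upper bound

Given $\delta>0$, choose $\omega>0$ so that

$$\sum_w\mathsf p(w)\exp\Big(\omega\sum_i|w_i|-\delta|w|\Big)\le1.\tag{D.1}$$

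This is possible by dominated convergence. The sum is less than $1$ at $\omega=0$, and $\omega|y|-\gamma(y)\le\max\psi(\pm\omega)\le\delta$ for small $\omega$.

Let $x\in J^n$, and suppose that $\{1,\dots,n\}$ splits into at most $M$ intervals on which $x$ oscillates by at most $\omega$. Call a word of the concatenation *special* if it covers an endpoint of one of these intervals. There are at most $2M$ special words. Their traces on $\{1,\dots,n\}$ can be placed in at most $(n+1)^{4M}$ ways.

Fix these traces, and sum over the words compatible with them. Since $x_iy-\gamma(y)\le\psi(x_i)$, a special word with trace $I$ contributes a factor at most

$$Z^{-1}\sum_w\pi(w)|w|\ \exp\sum_{i\in I}\psi(x_i).$$

The factor $|w|$ allows for the starting position of the first word.

Every other word meeting $\{1,\dots,n\}$ lies inside one interval. Its entries sum to zero, so its contribution to $\sum x_iY_i$ is at most $\omega\sum|w_i|$. The summands in (D.1) form a sub-probability distribution, whose renewal sequence is at most $1$. Therefore a gap of length $\ell$ between special words contributes a factor at most $e^{\delta\ell}$.

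Since $\psi\ge0$, we obtain

$$E\exp\sum x_iY_i\le C_M(n+1)^{4M}\exp\Big(\delta n+\sum_i\psi(x_i)\Big).\tag{D.2}$$

Taking $M=n$ shows that $L$ is finite on $J^n$. In particular, the amplitudes are integrable. For a scan and a continuous $f:V\to J$, the number $M$ does not depend on $n$, so (D.2) gives

$$\limsup L_n(f)\le\int\psi(f)\,dP_V .$$

#### D.3. Lower bound

Given $f$ and $\delta$, choose a compact interval $[a',b']\subset(a_\gamma,b_\gamma)$, with $a'<0<b'$, and then a large integer $K$, so that:

- for each $\tau\in f(V)$, some multiple $y$ of $1/K$ in $[a',b']$ has $\tau y-\gamma(y)\ge\psi(\tau)-\delta$;
- $\pm1/K\in[a',b']$ and $K\gamma(\pm1/K)\max(|a'|,b')\le\delta$.

The second requirement can be met because $\gamma'(0)=0$.

By the scan property, there is a string $w_1,\dots,w_n$ consisting of a bounded number of runs of such multiples, with

$$f(t_{n,i})w_i-\gamma(w_i)\ge\psi(f(t_{n,i}))-2\delta\qquad(i\le n).$$

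If its sum is not zero, complete it to a word by appending a run of value $\pm1/K$ and length $K|\sum_{i\le n}w_i|$. The appended run adds at most $\delta n$ to $\sum\gamma(w_i)$. Also $\log\pi(w)=-O(\log n)$, since there are boundedly many runs, with lengths $O(n)$ and values in a fixed finite set.

This word starts at index $1$ with probability $\mathsf p(w)/\bar\ell$. Hence

$$L_n(f)\ge\int\psi(f)\,dP_n-3\delta-o(1).$$

As $\delta$ is arbitrary, $L_n(f)\to\int\psi(f)\,dP_V$, and Lemma A.1 completes the proof. ∎

## References

[1] Borwein J M, Lewis A S, "Partially-finite programming in $L_1$ and the existence of maximum entropy estimates," *SIAM J. Optim.*, vol. 3, pp. 248–267, 1993.

[2] Broniatowski M, "Minimum divergence estimators, maximum likelihood and the generalized bootstrap," arXiv:2011.01617, 2020.

[3] Broniatowski M, Stummer W, "A precise bare simulation approach to the minimization of some distances. I. Foundations," arXiv:2107.01693.

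[4] Bryc W, Dembo A, "Large deviations and strong mixing," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 32, pp. 549–569, 1996.

[5] Csiszár I, "I-divergence geometry of probability distributions and minimization problems," *Ann. Probab.*, vol. 3, pp. 146–158, 1975.

[6] Csiszár I, Gamboa F, Gassiat E, "MEM pixel correlated solutions for generalized moment and interpolation problems," *IEEE Trans. Inform. Theory*, vol. 45, pp. 2253–2270, 1999.

[7] Curtiss J H, "A note on the theory of moment generating functions," *Ann. Math. Statist.*, vol. 13, pp. 430–433, 1942.

[8] Dacunha-Castelle D, Gamboa F, "Maximum d'entropie et problème des moments," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 26, pp. 567–596, 1990.

[9] Gamboa F, Gassiat E, "Bayesian methods and maximum entropy for ill-posed inverse problems," *Ann. Statist.*, vol. 25, pp. 328–350, 1997.

[10] Kucherenko T, Quas A, "Flexibility of the pressure function," arXiv:2108.00451.

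[11] Mézard M, Parisi G, Virasoro M A, *Spin Glass Theory and Beyond*, World Scientific, 1987.

[12] Minty G J, "Monotone (nonlinear) operators in Hilbert space," *Duke Math. J.*, vol. 29, pp. 341–346, 1962.

[13] Rockafellar R T, *Convex Analysis*, Princeton University Press, 1970.

[14] Vaisbourd Y, Choksi R, Goodwin A, Hoheisel T, Schönlieb C-B, "Maximum entropy on the mean and the Cramér rate function in statistical estimation and inverse problems: properties, models, and algorithms," *Math. Program.*, vol. 214, pp. 441–490, 2025.
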